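# Polynomial-Time PAC Apprenticeship Learning with Active Inverse Reinforcement Learning Costs One Factor of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Active inverse reinforcement learning (IRL) chooses the situations in which a human is asked to demonstrate a task, so that a reliable apprentice policy can be learnt from few demonstrations. For a noisy expert, the existing probably-approximately-correct (PAC) guarantee requires a small state space, an exactly known noise model, and posterior inference. We determine what such a guarantee costs in arbitrary state spaces. Let the reward have $d$ parameters, and let there be $A$ actions, horizon $H$, rationality coefficient $\beta$, and a small target regret $\epsilon$. With unlimited computation, $\tilde\Theta(dAH^2/(\beta\epsilon)^2)$ queries are necessary and sufficient, whether or not the noise model is known. For linear rewards and a Boltzmann-rational expert, we give an algorithm that runs in polynomial time, given a planner, and uses $\tilde O(dAH^3/(\beta\epsilon)^2)$ queries. If one-way functions exist, no polynomial-time learner can lower the exponent $3$. This holds even when planning is easy and every query returns a whole trajectory.

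## 1 Introduction

An AI system that acts on a person's behalf has to find out what that person wants, and much of the evidence comes from behaviour. *Apprenticeship learning* through *inverse reinforcement learning* (IRL) infers a reward from demonstrations and uses it to choose a policy. People make mistakes, so a good apprentice should approach the optimal policy, which may be much better than the demonstrated one.

Human time is expensive, and *active* IRL saves it by choosing where the demonstrations start. Bajgar et al. (2025) gave the first PAC guarantee for active IRL with a Boltzmann-rational expert. Their bound is of order $|\mathcal S|^2A^7H^2/(\delta\beta^2\epsilon^2)$, where $\delta$ is the failure probability, and they leave continuous state spaces to future work.

Applications such as driving raise three difficulties. The states cannot be enumerated, the human's noise is not known exactly, and the posterior may be intractable. This article shows that the first two leave the query complexity at the statistical limit set by the reward class. The third has a price, which we determine.

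Our contributions are as follows.

1. We give a PAC algorithm for any state space and any prior over rewards that needs no model of the expert's noise. For linear rewards, it matches a lower bound that holds for a known Boltzmann expert (Theorem 1).
2. We give a polynomial-time algorithm for linear rewards. Its stopping rule remains valid when the reward class is misspecified (Theorem 2).
3. We prove that the extra factor $H$ paid by this algorithm is necessary in polynomial time, assuming only one-way functions (Theorem 3).

For fixed $\beta$ and $\epsilon\le 1/(\beta^2H)$, the query complexities are as follows. Section 5 gives the precise conditions.

| Learner | Upper bound | Lower bound |
|---|---|---|
| Unlimited computation | $\tilde O(dAH^2/(\beta\epsilon)^2)$ | $\Omega(dAH^2/(\beta\epsilon)^2)$ |
| Polynomial time | $\tilde O(dAH^3/(\beta\epsilon)^2)$ | $dAH^{3-\alpha}/(\beta\epsilon)^2$ for every $\alpha>0$ |

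## 2 Task formulation

Let $(\mathcal S,\mathcal A,P,r,\gamma,\rho)$ be a Markov decision process (MDP) with a standard Borel state space, $A\ge2$ actions, transition kernel $P$, and initial distribution $\rho$. The horizon is $H=1/(1-\gamma)\ge2$. Only the reward is unknown, and $|r|\le1$. The *immediate regret* of an action is
$$\Delta(s,a)=V^*(s)-Q^*(s,a)\in[0,2H].$$

The expert is *Boltzmann-rational* if $\pi^{\mathrm E}(a|s)\propto\exp(\beta Q^*(s,a))$. We call the expert *$\beta$-reliable* if, for all $s$ and $a$,
$$\pi^{\mathrm E}(a|s)\le\Bigl(1-\tfrac12\min\{\beta\Delta(s,a),1\}\Bigr)\max_b\pi^{\mathrm E}(b|s).\tag{1}$$
This condition is much weaker. It covers Boltzmann experts with unknown, state-dependent coefficients of at least $\beta$. It also covers perfectly rational experts and experts with arbitrary preferences among nearly optimal actions.

The learner adaptively chooses states to query. An *action query* returns a fresh expert action, and a *trajectory query* returns a fresh expert trajectory of any length. Our upper bounds use only action queries and our lower bounds allow trajectory queries, so all results hold in both models.

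The learner outputs a stationary policy, or a mixture from which one such policy is drawn per episode. It is *$(\epsilon,\delta)$-PAC* if, for every reward in the class considered, the output has regret at most $\epsilon$ with probability at least $1-\delta$. Here $0<\epsilon\le H$, and regret is measured from $\rho$ against the optimal policy. This implies the Bayesian criterion of Bajgar et al. for every prior on the class. By Markov's inequality, an $(\epsilon,\delta\delta')$-PAC learner ends with posterior failure probability at most $\delta$, except with probability $\delta'$.

A *linear reward class* consists of the functions
$$r_\theta=r_0+\theta\cdot\phi,\qquad\theta\in\Theta=[-1,1]^d,$$
where $r_0$ and $\phi$ are known and $|r_0(s,a)|+\|\phi(s,a)\|_1\le1$. The true parameter is $\theta^*$.

To separate the cost of IRL from that of planning, we let the learner sample from $\rho$ and $P$, evaluate $r_0$ and $\phi$, and call a *planner*, all at unit cost. Given $\theta\in\Theta$ and $s$, the planner returns $\pi_\theta(s)$, where $\pi_\theta$ is a deterministic policy that is optimal for $r_\theta$ in every state. A learner runs in *polynomial time* if learning, and evaluating the output policy, take expected time polynomial in $d,A,H,\beta,1/\beta,1/\epsilon$ and $\log(1/\delta)$.

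**Notation.** A subscript, as in $\Delta_{r'}$ or $V^\pi_\theta$, names the reward used. No subscript means the true reward. We write $R^\pi(s)=V^*(s)-V^\pi(s)$, $Pf(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}f(s')$, and $x_+=\max\{x,0\}$. Let $\nu^\pi_\mu$ be the normalized discounted state occupancy of $\pi$ started from $\mu$. The performance difference lemma (Kakade and Langford, 2002) states that
$$\mathbb E_{s\sim\mu}R^\pi(s)=H\,\mathbb E_{s\sim\nu^\pi_\mu,\;a\sim\pi(s)}\Delta(s,a).\tag{2}$$
The symbol $\tilde O$ hides factors polylogarithmic in the parameters and their reciprocals. The letters $c,C$ denote positive absolute constants.

## 3 Related work

### 3.1 Active and continuous-state IRL

Lopes et al. (2009) introduced active IRL within the Bayesian framework of Ramachandran and Amir (2007). Metelli et al. (2021) and Lindner et al. (2022) bound the sample complexity for optimal experts in finite MDPs. Our setting is that of Bajgar et al. (2025), extended to general state spaces. Bajgar et al. (2026) scale Bayesian active IRL to continuous states by variational inference and evaluate it empirically. Dexter et al. (2021) and Kamoutsi et al. (2024) give continuous-state guarantees for optimal experts.

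Schlaginhaufen and Kamgarpour (2026) and Villin et al. (2026) obtain fast rates for entropy-regularized experts. There the loss is convex and the expert is itself the benchmark. Here the likelihood is not log-concave in general, and the apprentice must outperform the expert.

A simple polynomial-time method for our problem is to denoise each action by repeated queries and then match features (Abbeel and Ng, 2004). It pays $\epsilon^{-2}$ per action and again $\epsilon^{-2}$ in trajectories, so its bound scales as $\epsilon^{-4}$.

### 3.2 Interactive imitation learning

Querying along the apprentice's own trajectories is the idea behind DAgger (Ross et al., 2011). Sekhari et al. (2023) and Sriraman et al. (2026) study noisy experts, given a class of score functions or policies. Our first algorithm borrows the device of deleting and doubling hypotheses from Joshi et al. (2025), who use it for correct demonstrations in one-step problems. We add a random choice of scale, which handles unknown noise at the optimal rate.

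### 3.3 Computational barriers

Trade-offs between samples and time based on cryptography go back to Decatur et al. (1999) and Servedio (2000). Golowich et al. (2024) give a cryptographic barrier for exploration, and Rohatgi et al. (2025) give computational barriers for misspecified imitation learning. In our lower bound the model is correct, the dynamics are known, and the learner may query any state.

## 4 Method

Both algorithms use *shortlists*. A shortlist at state $s$ with accuracy $\eta$ is a set of actions that contains every mode of $\pi^{\mathrm E}(\cdot|s)$ and whose members all satisfy $\Delta(s,a)\le\eta$. One can be found with $\tilde O(A+A/(\beta\eta)^2)$ queries (Lemma 1).

### 4.1 Delete-and-Double: learning without a noise model

Let $\eta_i=2H\cdot2^{-i}$ for $1\le i\le i_{\max}$, where $i_{\max}$ is the first index with $\eta_i\le\epsilon/(8H)$. The algorithm keeps an unnormalized measure $W_t$ over rewards, starting from a prior $\Pi$. Each round $t=1,\dots,T$ has three steps.

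1. Define the apprentice policy
$$\pi_t(s)\in\arg\min_a\sum_i2^{-i}\,W_t\{r':\Delta_{r'}(s,a)>\eta_i\}.$$
2. Draw $s_t\sim\nu_\rho^{\pi_t}$. Independently draw scale $i$ with probability $2^{-i}$, skipping the round with the remaining probability. Obtain a shortlist at $s_t$ with accuracy $\eta_i/2$.
3. Delete each $r'$ under which some shortlisted action has immediate regret above $\eta_i$. Double the weight of each remaining $r'$ with $\Delta_{r'}(s_t,\pi_t(s_t))>\eta_i$.

The output is the uniform mixture of $\pi_1,\dots,\pi_T$. The sets involved are not convex, so we do not claim that this algorithm is efficient.

### 4.2 Audit-and-Cut: learning in polynomial time

Now let the reward be linear and the expert Boltzmann-rational with known $\beta$. Repeated queries then measure immediate regret, as long as it is not much larger than $1/\beta$. For the current deterministic policy $\pi$, write $R=R^\pi$ and define the *truncated regret*
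$$\bar R(s)=H\,\mathbb E_{s'\sim\nu^\pi_s}\min\{\Delta(s',\pi(s')),2/\beta\}\le R(s).$$
Call $s$ a *blunder* if $\Delta(s,\pi(s))\ge1/\beta$, and a *witness at level $\ell$* if $\bar R(s)\ge\ell$. The routine $\mathrm{Audit}(\mu,\ell,\tau)$ of Lemma 3 returns a blunder, returns a witness at level $\ell$, or *passes*. Passing certifies that
$$\mathbb E_\mu\bigl[R-\min\{\bar R,3\ell\}\bigr]\le\tau.\tag{3}$$

The algorithm keeps a log-concave density $q$ on $\Theta$, initially uniform. It updates $q$ using affine functions $g$, called *cuts*. Put $J=\lceil\log_2(16H/\epsilon)\rceil$ and $N=\lceil10^6JH\rceil$. One round goes as follows.

1. **Plan.** Let $m$ be the average of $10^7d$ samples from $q$, and let $\pi=\pi_m$.
2. **Audit.** Run $\mathrm{Audit}(\rho,\epsilon/4,\epsilon/4)$. If it passes, output $\pi$. Otherwise go to step 3 with the witness or step 5 with the blunder.
3. **Trace.** Given a witness $s^\circ$ at level $\ell$, set $s_1=s^\circ$. For $t=1,\dots,N$, take $a_t$ from a shortlist at $s_t$ with accuracy $\ell/N$. With probability $\gamma$ draw $s_{t+1}\sim P(\cdot|s_t,a_t)$, and otherwise restart at $s_{t+1}=s^\circ$. Then run $\mathrm{Audit}(\mu,2\ell,\ell/N)$, where
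$$\mu=\frac1{2N}\sum_{t=1}^N\bigl(\delta_{s_t}+P(\cdot|s_t,a_t)\bigr).$$
If it returns a witness, repeat this step at level $2\ell$. If it returns a blunder, go to step 5. If it passes, go to step 4.
4. **Cut from a trace.** Set $w_t=\ell+\hat R_t$, where the $\hat R_t$ are independent estimates of $\bar R(s_t)$ with bias at most $\ell/N$ and variance at most $\ell^2/100$ (Lemma 2). Go to step 6 with
$$g(\theta)=\frac H{N\ell^2}\sum_{t=1}^Nw_t\bigl(Q^\pi_\theta(s_t,a_t)-V^\pi_\theta(s_t)\bigr).\tag{4}$$
5. **Cut from a blunder.** Form the cut of Lemma 5, which compares $\pi$ with a denoised expert started at the blunder.
6. **Update.** Multiply $q(\theta)$ by $\exp(-(1-g(\theta))_+)$ and normalize.

A level above $2H$ can arise only if an audit errs, and then we end the round with $g\equiv0$. A round therefore has at most $J$ traces. The coefficients of $Q^\pi_\theta$ and $V^\pi_\theta$ are estimated by simulation, without expert queries.

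The weights in (4) are the main idea. An unweighted sum of advantages has mean of order $\ell$, but random transitions can give it variance of order $H\ell^2$. Averaging out this noise would cost another factor $H$. When each advantage is weighted by the measured regret, the quadratic variation of the noise appears as a positive term in the sum. A single trace of length $\tilde O(H)$ is then enough.

## 5 Producing a PAC policy

The analysis has three parts, with proofs in Appendix A.

1. Delete-and-Double never increases the expected total weight, and it doubles the weight of the true reward at a rate proportional to the apprentice's regret. This limits the total regret.
2. A cut is usually non-positive at $m$ and at least $1$ at $\theta^*$. It then removes a constant fraction of the mass and spares the true parameter, so Audit-and-Cut needs only $\tilde O(d)$ rounds.
3. An environment can hide a reward parameter behind a pseudorandom sequence of $\Theta(H)$ actions, each worth $\Theta(\epsilon/H)$. An unbounded learner decodes the parameter from a few of them. An efficient learner must discover a constant fraction of them.

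**Theorem 1 (unlimited computation).**

(a) *Let the expert be $\beta$-reliable. Let $\Pi$ give mass at least $e^{-K}$ to the rewards within $\epsilon/(64H^2)$ of the true reward in supremum norm. With $T=\lceil60H^2(K+\log(3/\delta))/\epsilon\rceil$, Delete-and-Double has regret at most $\epsilon$ with probability at least $1-\delta$. Its expected number of action queries is*
$$O\Bigl(AH^2\bigl(K+\log\tfrac3\delta\bigr)\Bigl(\frac1{\beta^2\epsilon^2}+\frac1\epsilon\Bigr)\log\frac{AT}\delta\Bigr).$$

(b) *Let $A\ge3$ and $\epsilon\le\min\{1/\beta,H/8\}$. There is an MDP with a $d$-dimensional linear class on which every $(\epsilon,\frac13)$-PAC learner needs $\Omega(dAH^2/(\beta\epsilon)^2)$ expected trajectory queries, even for a known Boltzmann expert.*

For a linear class, the uniform prior gives $K=d\log(128H^2/\epsilon)$. For a general class, such as a family of neural networks, $K$ can be taken to be a log covering number.

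**Theorem 2 (polynomial time).** *For every MDP with a linear reward class and a Boltzmann-rational expert with known $\beta$, Audit-and-Cut with restarts is $(\epsilon,\delta)$-PAC and runs in polynomial time. It calls the planner on $\tilde O(d)$ distinct rewards, and its expected number of action queries is*
$$\tilde O\Bigl(dAH^3\Bigl(\frac1{\beta^2\epsilon^2}+\beta^2H^2\Bigr)\Bigr).$$
*If the true reward lies outside the class, the algorithm may give no output. The probability that it outputs a policy with regret above $\epsilon$ is still at most $\delta$.*

The first term dominates when $\epsilon\le1/(\beta^2H)$. The theorem assumes no action gap, coverage condition, or lower bound on the expert's action probabilities.

**Theorem 3 (the extra factor is necessary).** *Assume that there are one-way functions secure against polynomial-size circuits. Fix $\alpha,\beta>0$ and $b\ge1$, and consider parameters with*
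$$H^{1/b}\le d\le H^b,\qquad2\le A\le H^b,\qquad H^{-b}\le\epsilon\le1/\beta.$$
*There is a family of MDPs with linear reward classes, one for each choice of parameters, with the following properties.*

1. *The transitions are deterministic. The simulator, the features, and an exact planner are polynomial-time programs whose code is given to the learner.*
2. *Let $\theta^*$ be uniform on $\{\pm1\}^d$ and the expert Boltzmann-rational. For every polynomial-time learner and all sufficiently large $H$, reaching regret at most $\epsilon$ with probability $2/3$ requires more than $dAH^{3-\alpha}/(\beta\epsilon)^2$ expected trajectory queries.*

*If subexponentially secure one-way functions exist, $H^{3-\alpha}$ can be replaced by $H^3/(\log H)^{O(1)}$.*

The bound is an average over a known prior. It therefore applies to every Bayesian acquisition function whose inference is carried out in polynomial time.

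## 6 Discussion and conclusion

We have determined the leading query complexity of PAC apprenticeship learning from a noisy expert in arbitrary state spaces, with and without a limit on computation. Knowing the noise model saves at most logarithmic factors in the worst case. Requiring polynomial time costs a factor of the horizon. This cost is specific to large state spaces: when the states can be enumerated, a learner can simply compute a shortlist in each.

Some questions remain open. Theorems 2 and 3 match only for $\epsilon\le1/(\beta^2H)$, and we do not know whether the term $\beta^2H^2$ is needed. The efficient algorithm uses the Boltzmann model to measure regret, so the polynomial-time complexity under (1) alone is not settled. We have not optimized constants or run experiments.

## Impact statement

This work is theoretical. Its guarantees depend on the stated assumptions about the demonstrator and the dynamics, which should be checked before they are relied on for safety.

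## Appendix A: Theoretical Analysis

We prove the theorems in order. Throughout, $\xi$ is the failure probability allowed to one call of a subroutine.

### A.1 Learning with unlimited computation

Let $p=\pi^{\mathrm E}(\cdot|s)$ and $p^*=\max_ap_a\ge1/A$. Let $\hat p$ be the empirical distribution of $nA$ answers at $s$. Bernstein's inequality and a union bound give
$$\mathbb P\bigl[\|\hat p-p\|_\infty>\kappa p^*\bigr]\le2Ae^{-n\kappa^2/3}\qquad(0<\kappa\le1).\tag{5}$$

**Lemma 1.** *For a $\beta$-reliable expert, $O(A(1+(\beta\eta)^{-2})\log(A/\xi))$ queries give a shortlist with accuracy $\eta$ with probability at least $1-\xi$.*

*Proof.* Take $\kappa=\min\{\beta\eta,1\}/20$ and return $\{a:\hat p_a\ge(1-2\kappa)\max_b\hat p_b\}$. By (5) we may assume $\|\hat p-p\|_\infty\le\kappa p^*$.

Every mode is included, since $1-\kappa\ge(1-2\kappa)(1+\kappa)$. Every member satisfies $p_a\ge((1-2\kappa)(1-\kappa)-\kappa)p^*\ge(1-4\kappa)p^*$. Then (1) gives $\min\{\beta\Delta(s,a),1\}\le8\kappa<\min\{\beta\eta,1\}$, so $\Delta(s,a)\le\eta$. ∎

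*Proof of Theorem 1(a).* Take $\xi=\delta/(3T)$. We analyse the process in which any incorrect shortlist is replaced by the set of modes. This set is a valid shortlist, because (1) forces every mode to have zero immediate regret. The process agrees with the algorithm with probability at least $1-\delta/3$.

*The total weight.* Let $a^\circ$ be a fixed mode at $s_t$. It belongs to the shortlist at every scale. At scale $i$, the weight of $r'$ is therefore multiplied by at most
$$1+\mathbf 1\{\Delta_{r'}(s_t,\pi_t(s_t))>\eta_i\}-\mathbf 1\{\Delta_{r'}(s_t,a^\circ)>\eta_i\}.$$
Integrate against $W_t$ and average over $i$. By the definition of $\pi_t$, the total weight is a supermartingale. Its final value is thus at most $3/\delta$ with probability at least $1-\delta/3$.

*The weight near the truth.* Let $\mathcal B$ be the ball of rewards in the statement. For $r'\in\mathcal B$ we have $|\Delta_{r'}-\Delta|\le\epsilon/(32H)\le\eta_i/2$ for all $i$. Hence no member of $\mathcal B$ is deleted.

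Let $D_t$ indicate that round $t$ draws a scale $i$ with $\Delta(s_t,\pi_t(s_t))>2\eta_i$. When $D_t=1$, all of $\mathcal B$ is doubled. The bound on the total weight therefore implies
$$\sum_tD_t\le\frac{K+\log(3/\delta)}{\log2}.$$

*The regret.* For $2\eta_{i_{\max}}<x\le2H$, the first $i$ with $2\eta_i<x$ satisfies $4\eta_i\ge x$. That scale is drawn with probability at least $x/(8H)$. By (2), the probability $u_t$ of $D_t=1$ given the earlier rounds satisfies
$$u_t\ge\frac{\mathbb E_\rho R^{\pi_t}-\epsilon/4}{8H^2}.$$
The process $\exp\sum_t(u_t/2-D_t)$ is a supermartingale. So, except with a further probability $\delta/3$,
$$\sum_tu_t\le2\sum_tD_t+2\log(3/\delta)\le5\bigl(K+\log(3/\delta)\bigr).$$
The average regret is then at most $\epsilon/4+40H^2(K+\log(3/\delta))/T\le\epsilon$.

*The queries.* We have $\sum_i2^{-i}\eta_i^{-2}=\sum_i1/(2H\eta_i)\le16/\epsilon$. By Lemma 1, a round uses $O(A(1+1/(\beta^2\epsilon))\log(AT/\delta))$ queries in expectation. Multiplying by $T$ gives the bound. ∎

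*Proof of Theorem 1(b).* Take states $1,\dots,d$ with $\rho$ uniform, and a sink with zero reward. In state $i$, actions 1 and 2 earn $8\epsilon\theta_i/H$ and $-8\epsilon\theta_i/H$, and the next state is drawn from $\rho$. The other actions earn nothing and lead to the sink.

Let $\theta^*$ be uniform on $\{\pm1\}^d$. Outside the sink, $V^*=8\epsilon$ and all $Q^*$-values lie in $[0,8\epsilon]$. Since $\beta\epsilon\le1$, every action has probability $\Theta(1/A)$. A trajectory therefore reaches the sink in $O(1)$ expected steps.

Flipping $\theta_i$ swaps the probabilities $p_1,p_2$ in state $i$ and changes nothing else. Each visit to $i$ contributes KL divergence
$$(p_1-p_2)\log(p_1/p_2)=O\bigl(\beta^2\epsilon^2/(AH^2)\bigr).$$
Suppose the expected number of queries is at most $c\,dAH^2/(\beta\epsilon)^2$ for small $c$. By the chain rule and Pinsker's inequality, flipping $\theta_i$ changes the law of the output by at most $0.02$ in total variation, on average over $i$ and $\theta^*$.

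Let $z$ be the probability that the output policy acts suboptimally in a state drawn from $\rho$. It follows that $\mathbb Ez\ge0.49$. On the other hand, a stationary policy earns at most $8\epsilon(1-z)/H$ per step in expectation, so its regret is at least $8\epsilon z$. By linearity the same holds for mixtures. A PAC learner therefore has $\mathbb Ez\le\frac13+\frac23\cdot\frac18<0.42$, a contradiction. ∎

### A.2 Measuring the apprentice's regret

In this subsection and the next, the expert is Boltzmann-rational and $\pi$ is deterministic.

**Lemma 2.** *For any state $s$ and $b,\zeta>0$, the following can be computed.*

(a) *A test that, with probability at least $1-\xi$, flags $s$ if $\beta\Delta(s,\pi(s))\ge2$ and does not flag it if $\beta\Delta(s,\pi(s))<1$. It uses $\tilde O(A)$ queries.*

(b) *An estimate of $\bar R(s)$ with bias at most $\zeta$, variance at most $b^2$, and absolute value at most $\mathrm{poly}(A,H,1/\beta,1/\zeta)$. It uses $\tilde O(A+AH^2/(\beta b)^2)$ expected queries.*

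(c) *An estimate within $b$ of $\bar R(s)$ with probability at least $1-\xi$, with the same query bound as in (b).*

*Proof.* At any state $s'$, with $a=\pi(s')$, we have
$$G:=\min\{\beta\Delta(s',a),2\}=-\log\max\{e^{-2},p_a/p^*\}.$$
Let $G_n\in[0,2]$ be the plug-in estimate from $nA$ answers. If $\|\hat p-p\|_\infty\le\kappa p^*$, the ratio $p_a/p^*$ is estimated to within $2\kappa$, so $|G_n-G|\le2e^2\kappa$. For (a), use (5) to estimate $G$ to within $1/4$ and flag when $G_n>3/2$. Integrating (5) also gives
$$\mathbb E(G_n-G)^2\le C\log(2A)/n.\tag{6}$$

For (b) we use a randomized multilevel estimator in the manner of Rhee and Glynn (2015). Draw $s'\sim\nu^\pi_s$ and independent $I_j\sim\mathrm{Bernoulli}(2^{-j})$, and set
$$Y=G_1+\sum_{j=1}^{j_{\max}}2^jI_j\,(G_{2^j}-G_{2^{j-1}}).$$
Each estimate uses fresh answers at $s'$, and term $j$ is computed only if $I_j=1$. The expected cost is $O(A(j_{\max}+1))$, and $|Y|\le2^{j_{\max}+2}$.

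By (6), each term has second moment $O(\log2A)$, so $\mathbb EY^2=O((j_{\max}+1)^2\log2A)$. The expectations telescope, giving $\mathbb E[Y|s']=\mathbb E[G_{2^{j_{\max}}}|s']$. Hence $HY/\beta$ estimates $\bar R(s)$ with bias at most $(H/\beta)(C2^{-j_{\max}}\log2A)^{1/2}$. Take the least $j_{\max}\ge0$ that makes this at most $\zeta$, and average $\tilde O(1+H^2/(\beta b)^2)$ independent copies.

For (c), take the median of $O(\log(1/\xi))$ estimates from (b), each with bias and standard deviation at most $b/4$. ∎

**Lemma 3.** *For $0<\tau\le\ell\le4H$, there is a routine $\mathrm{Audit}(\mu,\ell,\tau)$ that reports a blunder, a witness at level $\ell$, or that (3) holds. Its report is true with probability at least $1-\xi$. Its expected number of queries is*
$$\tilde O\Bigl(\frac{AH^2}\tau+\frac{AH^2}{\beta^2\ell\tau}\Bigr).$$

*Proof.* First apply Lemma 2(a) to $\tilde O(H^2/\tau)$ states drawn from $\nu^\pi_\mu$, and report any flagged state as a blunder. Except with probability $\xi/2$, every flag is correct, and there is a flag whenever
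$$\nu^\pi_\mu\{s:\beta\Delta(s,\pi(s))\ge2\}>\tau/(4H^2).$$
If this inequality fails, then (2) and $\Delta\le2H$ give $\mathbb E_\mu[R-\bar R]\le\tau/2$.

Next consider the scales $b\in\{\ell,2\ell,4\ell,\dots\}$ with $3b<2H$, and let $J'$ be their number. For each $b$, draw $\tilde O(b/\tau)$ states from $\mu$ and estimate $\bar R$ at each to within $b$. Report as a witness any state whose estimate is at least $2b$. Except with probability $\xi/2$, every such state has $\bar R\ge b\ge\ell$, and there is a report whenever $\mu(\bar R>3b)>\tau/(12J'b)$ for some $b$. If this holds for no $b$, then
$$\mathbb E_\mu(\bar R-3\ell)_+\le\sum_b6b\,\mu(\bar R>3b)\le\tau/2.$$

If neither stage reports a state, the routine passes, and the two bounds add up to (3). The cost follows from Lemma 2. ∎

### A.3 Turning regret into a cut

Here $\pi=\pi_m$. The next proof uses a pathwise form of an identity from temporal-difference learning, which expresses $\langle f,(I-\gamma P)f\rangle$ through squared increments of $f$ (Tsitsiklis and Van Roy, 1997; Liu and Olshevsky, 2021).

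**Lemma 4.** *Run a trace from a state with $\bar R(s^\circ)\ge\ell$. Let $E$ be the event that its shortlists are correct and its audit passes truthfully. Then the cut (4) satisfies*
$$\mathbb E\bigl[\mathbf 1_E\,(1-g(\theta^*))_+\bigr]\le4000H/N.$$
*Moreover, conditionally on any trace from any state, $\mathbb P[g(m)>0]\le0.011$.*

*Proof.* Measure values in units of $\ell$, so that $\ell=1$, and put $\Lambda=N/H$.

*The value at $m$.* Since $\pi$ is optimal for $r_m$, we have $\Lambda g(m)=-\sum_tw_tY_t$ with $Y_t=V_m^\pi(s_t)-Q_m^\pi(s_t,a_t)\ge0$. Given the trace, $\sum_tw_tY_t$ has mean at least $0.99\sum_tY_t$ and variance at most $(\sum_tY_t)^2/100$. Chebyshev's inequality gives the second claim.

*A pathwise identity.* Let $f=\min\{\bar R,6\}$ and $f_t=f(s_t)$. Let $y_{t+1}=0$ if the trace restarts after step $t$, and $y_{t+1}=f_{t+1}$ otherwise. Write $\mathbb E_t$ for expectation given the history up to and including $a_t$, and set
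$$x_t=f_t-\gamma Pf(s_t,a_t)=\mathbb E_t[f_t-y_{t+1}],\qquad v_t=\mathbb E_t(f_t-y_{t+1})^2,\qquad\Sigma=\sum_tv_t.$$
Note that $x_t^2\le v_t$. The function $\Phi(y)=y^2/2+y$ satisfies
$$(1+f_t)(f_t-y)=\Phi(f_t)-\Phi(y)+\tfrac12(f_t-y)^2.$$
A restart has probability $1/H$, so $\mathbb E_t\Phi(f_{t+1})=\mathbb E_t\Phi(y_{t+1})+\Phi(f_1)/H$. Substitute $y=y_{t+1}$, apply $\mathbb E_t$, and sum over $t$:
$$\sum_t(1+f_t)x_t=\Lambda\Phi(f_1)+\Phi(f_1)-\Phi(f_{N+1})+\tfrac12\Sigma+M,$$
where $M=\sum_t(\Phi(f_{t+1})-\mathbb E_t\Phi(f_{t+1}))$. We have $f_1\ge1$, and $0\le\Phi\le24$ on $[0,6]$. Hence
$$\sum_t(1+f_t)x_t\ge\tfrac32\Lambda-24+\tfrac12\Sigma+M.\tag{7}$$

The martingale $M$ has increments bounded by 24. Since $\Phi$ is 7-Lipschitz on $[0,6]$, their conditional variances satisfy
$$\sigma_t^2\le49\,\mathbb E_t(f_{t+1}-f_t)^2\le49(v_t+36/H).$$
Take $\lambda=1/3600$. The inequality $e^z\le1+z+z^2$ for $z\le1$ gives $\mathbb E\exp(-\lambda M-\lambda^2\sum_t\sigma_t^2)\le1$. Also $\lambda\sum_t\sigma_t^2\le\Sigma/4+\Lambda/2$. Markov's inequality and integration of the tail yield
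$$\mathbb E(-M-\Sigma/4-\Lambda/2)_+\le3600.\tag{8}$$
Neither (7) nor (8) conditions on $E$.

*The true advantages.* Let $X_t=Q^\pi(s_t,a_t)-V^\pi(s_t)$, so that $\Lambda g(\theta^*)=\sum_tw_tX_t$. The Bellman equations give
$$X_t=R(s_t)-\gamma PR(s_t,a_t)-\Delta(s_t,a_t).$$
Put $e=R-f\ge0$. On $E$, the audit gives $\sum_t(e(s_t)+Pe(s_t,a_t))\le2$, and the shortlists give $\sum_t\Delta(s_t,a_t)\le1$. Therefore
$$\sum_t|X_t-x_t|\le3,\qquad|X_t|\le9,\qquad\sum_tX_t^2\le2\Sigma+18.$$

Given the trace and its audit, write the mean of $w_t$ as $\bar w_t=1+f_t+b_t$. Since $0\le\bar R-f\le e$ and each bias is at most $1/N$, we have $\sum_t|b_t|\le3$ on $E$. With $M'=\sum_t(w_t-\bar w_t)X_t$, it follows that on $E$
$$\sum_tw_tX_t\ge\sum_t(1+f_t)x_t-7\cdot3-3\cdot9+M'.$$
Combining this with (7),
$$\Lambda(1-g(\theta^*))_+\le72+(-M-\Sigma/4-\Lambda/2)_++(-M'-\Sigma/4)_+.$$

On $E$, the variable $M'$ has conditional mean zero and conditional variance at most $(2\Sigma+18)/100$. Apply $(z-a)_+\le z^2/(4a)$ with $a=1+\Sigma/4$. The last term then has conditional mean at most
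$$1+\frac{2\Sigma+18}{100(\Sigma+4)}\le2.$$
Together with (8), the expectation in the statement is at most $3674/\Lambda$. ∎

A blunder is worth at least $1/\beta$, so it gives a cut at a cost that does not depend on $\epsilon$.

**Lemma 5.** *From any state $s^\circ$, a cut with $\mathbb P[g(m)>0]\le10^{-4}$ can be formed with $\tilde O(AH^3(1+\beta^2H^2))$ expected queries. If $s^\circ$ is a blunder, then also $\mathbb E(1-g(\theta^*))_+\le10^{-4}$.*

*Proof.* Let $\sigma$ be the stationary randomized policy that plays a member of a fresh shortlist with accuracy $1/(8\beta H)$ and failure probability at most $1/(16\beta H^2)$. Each step costs $\tilde O(AH^2)$ queries and has expected immediate regret at most $1/(4\beta H)$. By (2), $V^\sigma\ge V^*-1/(4\beta)$.

Draw $\lceil10^6\beta^2H^2\rceil$ independent state-action pairs from the normalized discounted occupancy of $\sigma$ started at $s^\circ$. Each takes $H$ steps in expectation. Let $\hat V_\theta$ be the average of $Hr_\theta$ over these pairs, which is unbiased for $V_\theta^\sigma(s^\circ)$, and set
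$$g(\theta)=4\beta\bigl(\hat V_\theta-V^\pi_\theta(s^\circ)\bigr)-1.$$
At each fixed $\theta$, the variance of $g(\theta)$ is below $10^{-4}$. Optimality of $\pi$ for $r_m$ gives $\mathbb Eg(m)\le-1$. At a blunder, $V^\pi(s^\circ)\le V^*(s^\circ)-1/\beta$, so $\mathbb Eg(\theta^*)\ge2$. The claims follow from Chebyshev's inequality and $(z-1)_+\le z^2/4$. ∎

The outer loop is a soft centre-of-gravity method (cf. Bertsimas and Vempala, 2004; Paes Leme et al., 2022). We use two facts from Lovász and Vempala (2007).

- A one-dimensional log-concave density with variance 1 is at most 1, and it has mass at least $1/e$ on each side of its mean.
- A log-concave density on a cube, whose logarithm is computable and has polynomially bounded range, can be sampled to inverse-polynomial total variation error in polynomial time.

*Proof of Theorem 2.* Every cut satisfies $|g|\le\Gamma$ on $\Theta$, for a polynomial $\Gamma\ge1$ that does not depend on $\xi$. Polynomially many simulated rollouts give an affine $\hat g$ with the same bound, and with $|\hat g-g|\le0.001$ on $\Theta$ except with probability $\xi$. The update uses $\hat g$.

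A round makes polynomially many subroutine calls. Choose an inverse-polynomial $\xi$ so that some call in a given round fails with probability at most $0.001/(1+\Gamma)$.

Run at most $T$ rounds. Let $I_t$ indicate that round $t$ takes place and ends with a cut. Let $c_t=(1-\hat g_t(\theta^*))_+$ in that case, and $c_t=0$ otherwise. There are at most $J$ traces per round, so Lemmas 4 and 5 give
$$\mathbb Ec_t\le4000JH/N+10^{-4}+0.002\le0.01.$$

Call a round with $I_t=1$ *wasted* if $\hat g_t(m)>0.001$, or if $m$ is at Mahalanobis distance more than $0.03$ from the mean of $q$. By Lemmas 4 and 5 and Chebyshev's inequality, a round is wasted with probability at most $0.02$.

In any other round with a cut, the set $\{\theta:\hat g_t(\theta)\le\hat g_t(m)\}$ has $q$-mass at least $1/e-0.03>1/3$. The update factor is at most $e^{-0.999}$ on this set and at most 1 elsewhere. The unnormalized mass is therefore multiplied by at most $e^{-0.2}$. If $Z$ is the final unnormalized mass, starting from 1, then
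$$\mathbb E[-\log Z]\ge0.2\Bigl(\mathbb E\sum_tI_t-0.02T\Bigr).$$

For a bound in the other direction, put $\omega=1/(2\Gamma T)$. The set $(1-\omega)\theta^*+\omega\Theta$ has relative volume $\omega^d$, and on it each $\hat g_t$ is within $1/T$ of $\hat g_t(\theta^*)$. Hence
$$-\log Z\le\sum_tc_t+1+d\log(2\Gamma T).$$
Together, these give
$$\mathbb E\sum_tI_t\le0.07T+5+5d\log(2\Gamma T)\le T/2$$
for a suitable $T=\tilde O(d)$. So the run produces an output with probability at least $1/2$.

If there is no output, restart from the uniform density, for at most $\lceil\log_2(2/\delta)\rceil$ runs in all. Decrease $\xi$ so that all the audits in step 2 are truthful with probability at least $1-\delta/2$. A truthful pass gives $\mathbb E_\rho R\le3\epsilon/4+\epsilon/4=\epsilon$, which proves the PAC claim. Lemma 3 does not use linearity, which proves the claim under misspecification.

Finally, every trace has $\ell\ge\epsilon/4$ and $N=\tilde O(H)$. By Lemmas 1–3, its shortlists, audit, and weights use
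$$\tilde O\bigl(AH^3((\beta\epsilon)^{-2}+\epsilon^{-1})\bigr)$$
expected queries. The audit in step 2 costs no more. Add the cost in Lemma 5 and multiply by the $\tilde O(d)$ rounds. The stated bound follows because $(\beta\epsilon)^{-2}+\beta^2H^2\ge2H/\epsilon\ge1+1/\epsilon$. Every step takes expected polynomial time, and each round plans for one reward. ∎

### A.4 The lower bound for efficient learners

Let $k$ be a key length, $n=\lfloor H/4\rfloor$, and $L=\log(AH/(\beta\epsilon))$. Assume, for a large constant $C$, that
$$\beta\epsilon\le1,\qquad k\le d,\qquad\min\{1,\beta\}\,H\ge CkL.\tag{9}$$
In particular $8\epsilon\le H/(8k)$ and $n+k+1\le H/2$.

A *node* is a string of fewer than $n$ actions. For a labelling $O$ of the nodes by actions and a string $u\in\mathcal A^n$, let
$$\mathrm{err}_O(u)=\#\{t\le n:u_t\ne O(u_1\cdots u_{t-1})\}.$$
Call $u$ *good* for $O$ if $\mathrm{err}_O(u)<n/4$. Let $(F_x)_{x\in\{\pm1\}^k}$ be an efficiently computable family of labellings.

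**The environment.** Split $\theta$ into $\lfloor d/k\rfloor$ blocks $\theta^{(i)}$ of length $k$, ignoring leftover coordinates. An episode starts in a uniformly random block $i$. The state records $i$ and the actions taken so far.

1. The first $n$ actions form a string $u$.
2. The next $k$ actions spell a key $x$. Action 1 stands for $+1$ and every other action for $-1$.
3. At the next step, action 1 *claims* the prize. Every other action leads to a sink with zero reward.

Claiming leads to an absorbing state with per-step reward
$$\frac{\theta^{(i)}\cdot x-k}{4k}+\frac{8\epsilon}H\Bigl(1-\frac{4\,\mathrm{err}_{F_x}(u)}n\Bigr).$$
All other rewards are zero. This is a linear class, and $|r_0|+\|\phi\|_1\le1/2+24\epsilon/H\le1$.

**Planning is easy.** Let $\theta\in\Theta$ and $\bar x=\mathrm{sign}(\theta^{(i)})$, with $\mathrm{sign}(0)=1$. If $x\ne\bar x$, then $\theta^{(i)}\cdot x\le k-1$, so the claimed state has value at most $-H/(8k)$. An optimal policy therefore follows $F_{\bar x}$, spells $\bar x$, and claims exactly when the prize is positive. This policy is optimal in every state.

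**The expert.** Suppose that the true block is $x^*\in\{\pm1\}^k$, and put $O=F_{x^*}$. At a node $v$ reached with $j$ errors,
$$Q^*(v,a)=8\epsilon\,\gamma^{n+k+1-|v|}\Bigl(1-\frac{4(j+\mathbf 1\{a\ne O(v)\})}n\Bigr)_+.$$
We will use four properties.

- **(P1)** At a node $v$, the expert gives weight $e^{\lambda_v}$ to $O(v)$ and weight 1 to every other action. Here $0\le\lambda_v\le\lambda:=32\beta\epsilon/n\le0.4$, and $\lambda_v$ depends on $O$ only through the labels of the strict ancestors of $v$.
- **(P2)** After a string $u$ that is not good, the expert is uniform while spelling, since all these $Q^*$-values are zero. The expert is also uniform in absorbing states.
- **(P3)** If $x\ne x^*$, the expert claims with probability at most $e^{-\beta H/(16k)}$. Otherwise it is uniform over the remaining actions.
- **(P4)** The optimal return is $8\epsilon\gamma^{n+k+1}\ge4\epsilon$, and no episode earns more. A positive return needs a good $u$. So a policy with regret at most $\epsilon$ produces a good $u$ with probability at least $3/4$, averaged over the blocks.

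We first show that good strings are hard to find when the labels are truly random. The difficulty is that one trajectory observes up to $n$ nodes. We show that the first observation at every node can be given away for free, and that few observations are repeats.

**Lemma 6.** *Let $O$ be a uniformly random labelling, and let the expert act as in (P1). An algorithm's only access to $O$ is to request at most $B\ge1$ expert paths, each from a node of its choice down to depth $n$. It then names at most $B+1$ strings. If $B+1\le e^{n/200}$, the probability that one of them is good is at most*
$$\frac{25}n\Bigl(1+\frac{4B\lambda^2}A\bigl(\log(Bn)+2\bigr)\Bigr).$$

*Proof.* Let $\mathbb P_1$ be the joint law of $O$ and the interaction. Let $\mathbb P_0$ be the law when the first observation at each node comes from the expert, but all later observations at that node are uniform. Let $E$ be the event that a good string is named. Since $\lambda\le0.4$, the expert plays no action with probability above $0.6$.

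*Under $\mathbb P_0$, success is unlikely.* Draw the first observation $h(v)$ at every node in advance. The interaction is then a function of $h$ and independent randomness. The joint mass function of $(O,h)$ is
$$\prod_v\frac1A\cdot\frac{\exp(\lambda_v\mathbf 1\{h(v)=O(v)\})}{e^{\lambda_v}+A-1}.$$
Since $\lambda_v$ depends only on the labels of strict ancestors, this law can also be generated by drawing $h$ uniformly and then drawing $O$ from the root downwards. Given $h$ and the ancestors' labels, $O(v)$ takes any given value with probability at most $0.6$.

Given $h$, the number of agreements along a fixed string is therefore stochastically dominated by $\mathrm{Bin}(n,0.6)$. Hoeffding's inequality and a union bound give
$$\mathbb P_0(E)\le(B+1)e^{-2(0.15)^2n}\le e^{-n/25}.$$

*The two laws are close.* Only repeated observations contribute to $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$. Each contributes at most the $\chi^2$-divergence of the expert's distribution from uniform, which is
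$$\frac{(A-1)(e^{\lambda_v}-1)^2}{(e^{\lambda_v}+A-1)^2}\le\frac{2\lambda^2}A.$$
At most $Bn$ nodes have been observed before any request. After $j$ steps, the new path is at any given node with probability at most $0.6^j$. Its expected number of repeated observations is thus at most
$$\sum_{j\ge0}\min\{1,Bn\,0.6^j\}\le2\log(Bn)+4.$$
By the chain rule, $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le4B\lambda^2(\log(Bn)+2)/A$. The data-processing inequality gives
$$\mathbb P_1(E)\log\frac1{\mathbb P_0(E)}\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2,$$
which proves the lemma. ∎

**Lemma 7.** *There are constants $c,C$ such that the following holds under (9). Let $\theta^*$ be uniform on $\{\pm1\}^d$. Suppose a learner reaches regret at most $\epsilon$ with probability at least $2/3$, using at most*
$$\frac{c\,dAH^3}{kL\beta^2\epsilon^2}$$
*expected trajectory queries. Then, with polynomial overhead, one can distinguish oracle access to $F_{x^*}$, for a uniform key $x^*$, from oracle access to a uniformly random labelling, with advantage at least $1/10$.*

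*Proof.* Put $B=20cAH^3/(L\beta^2\epsilon^2)$. For small $c$ and then large $C$, we have $1\le B\le e^{3L}$ and $B+1\le e^{n/200}$.

Given an oracle $O$, the distinguisher chooses a block $i$ uniformly and draws keys for all the other blocks. It runs the learner and answers queries in the other blocks exactly. In block $i$ it acts as follows.

- At nodes, it simulates the expert from $O$ using the formula for $Q^*$.
- If a query or trajectory contains a string $u$ that is good for $O$, it accepts.
- While spelling, and in absorbing states, it plays uniformly.
- At a claiming step with key $x$, it compares $F_x$ with $O$ on $k+10$ fixed nodes and accepts if they all agree. Otherwise it plays a uniform non-claiming action.

When the learner finishes, the distinguisher runs the output policy for $n$ steps in block $i$ and accepts exactly when the resulting string is good. It rejects early if block $i$ receives more than $B$ queries, or if the learner and this rollout exceed ten times their expected running time.

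*Suppose $O=F_{x^*}$.* Consider a true execution of the learner, followed by a rollout in an independent uniform block $i$. By (P4), the rollout is good with probability at least $\frac23\cdot\frac34=\frac12$. There are at least $d/(2k)$ blocks, so block $i$ receives at most $B/10$ queries in expectation. Each of the two limits is therefore exceeded with probability at most $0.1$.

By (P1)–(P3), the simulation can be coupled to this execution until it accepts or rejects, unless the expert claims with a wrong key. That has probability at most $Be^{-\beta H/(16k)}\le0.05$. So the distinguisher accepts with probability at least $0.5-0.2-0.05=0.25$.

*Suppose $O$ is uniformly random.* Some key passes the comparison with probability at most $2^k2^{-k-10}<0.001$. Now remove both early acceptance rules and let the simulation continue in their place. The resulting algorithm accesses $O$ only through at most $B$ expert paths, and it encounters at most $B+1$ strings $u$. Unless some key passes the comparison, the distinguisher accepts only if one of these strings is good.

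We have $\log(Bn)\le4L$ and $\lambda=O(\beta\epsilon/H)$. By Lemma 6, a good string appears with probability at most $25/n+O(c)\le0.1$. The advantage is thus at least $0.25-0.101>0.1$. ∎

*Proof of Theorem 3.* One-way functions yield pseudorandom functions with $k$-bit keys and any polynomial input and output lengths (Håstad et al., 1999; Goldreich et al., 1986). These are polynomial-time computable families that no polynomial-size oracle circuit distinguishes from a random function with non-negligible advantage. Encode the nodes as strings of fixed length and reduce a long output modulo $A$. This gives a pseudorandom family $F$.

Take $k=\lfloor H^{\alpha'}\rfloor$ with $\alpha'=\frac12\min\{\alpha,1/b\}$. Then $L=O(\log H)$. For large $H$, condition (9) holds and $c/(kL)\ge H^{-\alpha}$. The simulator, the features, and the planner described above run in polynomial time.

If a polynomial-time learner violated the theorem for arbitrarily large $H$, Lemma 7 would give distinguishers of size $\mathrm{poly}(H)=\mathrm{poly}(k)$ with constant advantage for infinitely many $k$. Computing the simulated probabilities to polynomially many bits changes this advantage negligibly. This contradicts pseudorandomness.

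If the one-way function is subexponentially secure, the same constructions give a family secure against circuits of size $2^{k^a}$ for some $a>0$, up to a loss polynomial in the input and output lengths. Taking $k=\lceil(\log H)^{2/a}\rceil$ in Lemma 7 gives the final statement. ∎
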